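\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\GCP}{\mathrm{GCP}}
\newcommand{\Red}{\mathrm{Red}}
\newcommand{\Pk}{\mathrm{Pk}}
\newcommand{\Tot}{\mathrm{Tot}}
\newcommand{\hull}{\mathrm{hull}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}

\title{\bf Complexity of Consistency over\\ Finitely Generated Monoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
One of the oldest problems in database theory is to decide whether given
relations are projections of a single relation. Over a fixed schema, this
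global consistency problem is solvable in polynomial time. Atserias and
Kolaitis showed that for bags it is tractable over acyclic schemas and
NP-complete over all others, and they asked what happens when tuples carry
other kinds of annotations. We extend their dichotomy to annotations from
every finitely generated, naturally ordered commutative monoid. Acyclicity
turns out to be one of several thresholds. For a fixed schema and a fixed
monoid of this kind, the problem is solvable in polynomial time in four
cases: the schema is hierarchical; the schema is an interval hypergraph
and the monoid is rectangular; the schema is acyclic and the monoid is
rigid; or the monoid is regular. In every other case it is NP-complete.
Here, rigidity and rectangularity are conditions on the ways in which an
element can be written as a sum of generators. The classification also
holds for finitely generated positive commutative monoids that are not
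naturally ordered, except over non-hierarchical interval schemas, where we
leave it open. In particular, we obtain a full dichotomy for the finitely
generated positive commutative monoids with the transportation property.
\end{abstract}

\section{Introduction} \label{sec:intro}

A collection of relations is globally consistent if its members are
projections of one relation. Honeyman, Ladner, and Yannakakis \cite{HLY80}
proved that testing for this property is NP-complete, and Beeri, Fagin,
Maier, and Yannakakis \cite{BFMY83} proved that it can be tested two
relations at a time exactly when the schema is acyclic. For relations, the
hardness comes from letting the schema vary. Once the schema is fixed, the
join of the relations has polynomial size, and it is a witness whenever a
witness exists.

Atserias and Kolaitis \cite{AK21} found that bags behave differently. The
theorem of Beeri et al.\ remains true for bags, so global consistency of
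bags is tractable over every acyclic schema. Over every fixed cyclic
schema, however, it is NP-complete. Relations and bags are two instances of
$\K$-relations \cite{GKT07}, in which each tuple is annotated with an
element of an algebraic structure~$\K$, and \cite{AK21} ends by asking
whether its results extend to that setting. Projection uses addition only,
so the question is really one about positive commutative monoids. Its
structural half was answered in \cite{AK25}: the theorem of Beeri et al.\
holds for $\K$-relations if and only if $\K$ has the transportation
property. This paper is about the algorithmic half. For which monoids~$\K$
and which schemas is global consistency tractable?

We study this question for finitely generated monoids, whose elements can
be encoded by listing the multiplicities of the generators in binary. We
answer it completely when the monoid is naturally ordered, which means that
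the relation ``$x$ is a summand of $y$'' is antisymmetric. The monoids of
relations and of bags are of this kind. So are all numerical semigroups,
all finitely generated submonoids of~$\N^d$, all finite join-semilattices
with a least element, and the monoids of bags whose multiplicities saturate
at a threshold or may be infinite.

The answer matches a chain of classes of schemas with a chain of classes of
monoids. Hierarchical schemas are interval hypergraphs, and interval
hypergraphs are acyclic. A monoid is regular if it is a union of groups. It
is rigid if, roughly, each element is a sum of generators in just one way,
once we disregard the generators that are absorbed by other generators or
by themselves. It is rectangular if, roughly, the different ways form a
box. Regular monoids are rigid, and rigid monoids are rectangular. Our main
result, Theorem~\ref{thm:main}, is the following classification for
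finitely generated, naturally ordered commutative monoids.
\begin{center}
\begin{tabular}{l|l|l}
Schema & Polynomial time & NP-complete \\ \hline
hierarchical & always & \\
interval, not hierarchical & $\K$ rectangular & otherwise \\
acyclic, not interval & $\K$ rigid & otherwise \\
cyclic & $\K$ regular & otherwise
\end{tabular}
\end{center}
The Boolean monoid is regular, and the bag monoid is rigid but not regular.
Hence the table contains the tractability of relations and the dichotomy
for bags. It also shows that acyclicity does not guarantee tractability. If
multiplicities saturate at~$2$, or are drawn from the numerical semigroup
$\langle 2,3\rangle$, then the problem is NP-complete over every schema
that is not an interval hypergraph. For $\langle 3,4,5\rangle$, it is
NP-complete already over a path with three edges.

Only the second row uses the natural order; we prove the other three for
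all finitely generated positive commutative monoids. This gives a full
dichotomy also for those among them that have the transportation property:
the problem is tractable if the schema is acyclic or the monoid is regular,
and it is NP-complete otherwise.

All our proofs replace each annotation by an unknown sum of generators.
Hierarchical schemas are then handled by an augmentation procedure, rigid
and regular monoids by linear equations over the integers, and rectangular
monoids by flows in bidirected graphs. For hardness, we show that every
asteroidal triple in an acyclic schema can encode the partition of a graph
into triangles, provided the monoid is not rigid. We also show that every
naturally ordered monoid that is not rectangular can force three Boolean
choices to be equal, even over a path.

\paragraph{Related Work}
The closest earlier results are the dichotomy in \cite{AK21} and the
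structure theory in \cite{AK25}, which was continued in \cite{AK25g}. To
our knowledge, no complexity classification over a general class of monoids
was known. Passing to sums of generators is the idea behind consistency up
to the free cover in \cite{AK25}, and our Lemma~\ref{lem:lift} is a form of
a result proved there. Our reductions for cyclic schemas adapt those in
\cite{AK21}, which rest on the work of Irving and Jerrum on three-way
tables \cite{IJ94}.

Regularity is known to govern a different problem. Kl\'{\i}ma, Tesson, and
Th\'erien \cite{KTT07} showed that arbitrary systems of equations over a
finite monoid are tractable if the monoid is commutative and regular, and
NP-complete otherwise; see \cite{LMZ25} for promise versions. Our algorithm
for regular monoids follows the familiar plan from that area of solving
first a semilattice problem and then a group problem. Those hardness
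results do not apply directly here, since a fixed schema restricts the
shape of the equations. The augmentation procedure is modeled on algorithms
for $n$-fold and tree-fold integer programs \cite{HOR13,CM18}. It has to be
redone here because, without cancellation, the sums that represent an
element are given by a disjunction of integer programs. Hierarchical
schemas come from the study of probabilistic databases \cite{DS07}, and the
role of fan-out in problems whose variables occur twice was studied by
Feder \cite{Fed01}.

\section{Preliminaries} \label{sec:prelims}

Let $\K=(K,+,0)$ be a commutative monoid. It is \emph{positive} if $x+y=0$
implies $x=y=0$. We write $x\le y$ if $x+z=y$ for some $z$. The monoid is
\emph{naturally ordered} if this preorder is antisymmetric, in which case
it is also positive. \emph{Throughout, $\K$ is a fixed finitely generated
positive commutative monoid with at least two elements.} We write $\N$ for
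the non-negative integers and $[m]$ for $\{1,\ldots,m\}$.

Every attribute has a countably infinite domain. For a finite set $X$ of
attributes, an \emph{$X$-tuple} $t$ assigns a value to each attribute
in~$X$, and $t[Y]$ is its restriction to $Y\subseteq X$. We say that $t$
\emph{extends} $t[Y]$. A \emph{$\K$-relation} $R(X)$ is a function from the
$X$-tuples to $K$ whose \emph{support} $R'=\{t:R(t)\neq0\}$ is finite. Its
\emph{marginal} $R[Y]$ maps each $Y$-tuple $s$ to
\[
R(s):=\sum_{t\in R':\;t[Y]=s}R(t).
\]
By positivity, the support of $R[Y]$ is the projection of $R'$ on~$Y$. Bags
are the $\N$-relations. The $\K$-relations $R_1(X_1),\ldots,R_m(X_m)$ are
\emph{globally consistent} if some $\K$-relation $T$ over
$X_1\cup\cdots\cup X_m$, called a \emph{witness}, satisfies $T[X_i]=R_i$
for all~$i$. The support of a witness lies in the join
$J=R_1'\Join\cdots\Join R_m'$. If $m=2$, we say just \emph{consistent}.

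Fix a generating set $G$ of $\K$ that is minimal under inclusion; in
particular, $0\notin G$. Define $\varphi:\N^G\to K$ by
$\varphi(z)=\sum_{g\in G}z(g)g$. The members of
\[
F(x):=\{z\in\N^G:\varphi(z)=x\}
\]
are the \emph{factorizations} of~$x$. Positivity gives $F(0)=\{0\}$. The
unit vector of $g\in G$ is denoted by~$\one_g$. For $D\subseteq G$, we
identify $\N^D$ and $\Z^D$ with the sets of those vectors in $\N^G$ and
$\Z^G$ that vanish outside~$D$.

An element of $\K$ is given to an algorithm by any one of its
factorizations, written in binary. Passing to another finite generating set
is a linear substitution, so the choice of $G$ does not affect complexity.
A set of vectors is \emph{linear} if it has the form
$u+\N p_1+\cdots+\N p_k$, where $u$ is its \emph{base} and the $p_j$ are
its \emph{periods}.

\begin{theorem}[\cite{ES69}; see also \cite{Hir94}] \label{thm:ES}
The set $\{(z,z')\in\N^G\times\N^G:\varphi(z)=\varphi(z')\}$ is a finite
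union of linear sets.
\end{theorem}

It follows that testing whether $x=y$, testing whether $x\le y$, and
finding a member of $F(x)\cap\N^D$, if there is one, each amount to a
constant number of integer programs in a constant number of variables.
These take polynomial time by Lenstra's algorithm \cite{Len83}. We also use
three standard facts. Linear equations can be solved over $\Z$ in
polynomial time, and a feasible integer program has a solution of
polynomial bit-size \cite{Sch86}. Every infinite sequence in $\N^d$ has an
infinite subsequence that is non-decreasing in all coordinates (Dickson's
Lemma).

\section{Consistency of Two $\K$-Relations} \label{sec:two}

A \emph{lift} of a $\K$-relation $R$ is an $\N^G$-relation that maps each
tuple $t$ to a factorization of~$R(t)$. A \emph{lifted witness} for
$R_1(X_1),\ldots,R_m(X_m)$ is an $\N^G$-relation $T$ over
$X_1\cup\cdots\cup X_m$ such that each $T[X_i]$ is a lift of~$R_i$. Since
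$\varphi$ is a surjective homomorphism, the lifted witnesses are exactly
the lifts of the witnesses, and every witness has a lift.

Two bags are consistent if and only if their marginals on the shared
attributes agree \cite[Lemma~2]{AK21}. An $\N^G$-relation is a tuple of
bags, so the same holds for $\N^G$-relations. Therefore, two $\K$-relations
$R(X)$ and $S(Y)$ are consistent if and only if every $(X\cap Y)$-tuple $s$
satisfies
\begin{equation} \label{eqn:two}
0\;\in\sum_{r\in R':\;r[X\cap Y]=s}F(R(r))\;-\sum_{r\in S':\;r[X\cap Y]=s}F(S(r)),
\end{equation}
where sums and differences of sets are taken elementwise. Membership in a
sum of many sets is NP-hard in general, since it includes the subset-sum
problem. We now isolate the property of the sets $F(x)$ that makes it easy.

Let $c\ge1$ be an integer. A set $A\subseteq\Z^G$ is \emph{$c$-flexible} if
for all $a,a'\in A$ there is a list $y_1,\ldots,y_k$ of integer vectors in
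$[-c,c]^G$, called \emph{steps}, such that $\sum_j y_j=a'-a$ and
$a+\sum_{j\in I}y_j\in A$ for every $I\subseteq[k]$. By Dickson's Lemma,
only finitely many multisets of integer vectors in $[-c,c]^G$ are minimal
among the non-empty ones with sum zero. Let $b(c)$ be their largest size.
Then every list of such vectors with sum zero splits into \emph{blocks}
that have sum zero and length at most~$b(c)$.

\begin{lemma} \label{lem:flex}
The following statements hold.
\begin{enumerate} \itemsep=0pt
\item There is a constant $c$ such that $F(x)$ is $c$-flexible for every $x\in K$.
\item If $A_1,\ldots,A_n$ are $c$-flexible, then so are $-A_1$ and $A_1+\cdots+A_n$.
\item If $A_1$ and $A_2$ are $c$-flexible, then $A_1\cap A_2$ is $c\,b(c)$-flexible.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), let $z,z'\in F(x)$. Write
$(z,z')=(u,u')+\sum_{j=1}^k(p_j,p'_j)$, where $(u,u')$ is the base of one
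of the linear sets in Theorem~\ref{thm:ES} and the $(p_j,p_j')$ are periods
of it, possibly repeated. For every $I\subseteq[k]$ we have
\[
\varphi\Big(u+\sum_{j\in I}p_j\Big)=\varphi\Big(u'+\sum_{j\in I}p'_j\Big)
=\varphi\Big(u+\sum_{j\in I}p'_j\Big).
\]
The first equality holds because this pair is in the linear set, and the
second because $\varphi(u)=\varphi(u')$. Adding $\sum_{j\notin I}p_j$ to
the three arguments shows that $z+\sum_{j\in I}(p'_j-p_j)$ is in $F(x)$,
and that it stays in $F(x)$ when $u'-u$ is added. So $u'-u$ and the
$p'_j-p_j$ serve as steps, and they come from a fixed finite set.

For (2), negate or concatenate the lists of steps. For (3), let
$a,a'\in A_1\cap A_2$. The steps for $A_1$ and the negated steps for $A_2$
together have sum zero; split them into blocks. In each block, the steps
for $A_1$ and the steps for $A_2$ have the same sum. These common sums, one
per block, are steps for $A_1\cap A_2$.
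\end{proof}

\begin{lemma} \label{lem:sum}
Fix $c$. There is a polynomial-time algorithm that, given membership
oracles for $c$-flexible sets $A_1,\ldots,A_n$, points $a_j\in A_j$, and a
vector $v\in\Z^G$, either finds points of $A_1,\ldots,A_n$ with sum $v$ or
reports correctly that there are none.
\end{lemma}

\begin{proof}
Let $b=b(c)$. A \emph{move} is a sequence $(y_1,\ldots,y_n)$ of integer
vectors in $[-bc,bc]^G$ of which at most $b$ are non-zero. The number $M$
of moves is polynomial in~$n$. Put $\rho=v-\sum_ja_j$ and $q=\|\rho\|_1$.
If $q=0$, we are done. Otherwise, let $\lambda=\lceil q/(bM)\rceil$. We
claim that if $v\in\sum_jA_j$, then some move satisfies
\begin{equation} \label{eqn:move}
a_j+\lambda y_j\in A_j\ \text{ for all $j$},\qquad
\Big\|\rho-\lambda\sum_jy_j\Big\|_1\le q-\lambda .
\end{equation}
Write $v=\sum_ja'_j$ with $a_j'\in A_j$. Take the steps from $a_j$ to
$a_j'$ for all $j$, together with $q$ extra signed unit vectors with sum
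$-\rho$, and split this list into blocks. Each block yields a move, in
which $y_j$ is the sum of the steps for $A_j$ in the block. At least $q/b$
blocks contain an extra vector, so $\lambda$ of these blocks yield the same
move. For that move, $\lambda y_j$ is the sum of a sublist of the steps
for~$A_j$. Also, $\rho-\lambda\sum_jy_j$ is the negated sum of the extra
vectors outside the $\lambda$ blocks. This proves~\eqref{eqn:move}.

The algorithm tries all moves. If none satisfies~\eqref{eqn:move}, it
rejects. Otherwise it replaces each $a_j$ by $a_j+\lambda y_j$ and repeats.
Each round multiplies $q$ by at most $1-1/(bM)$, so the number of rounds is
polynomial. The values of $\lambda$ add up to at most the initial value
of~$q$, so all numbers have polynomial bit-size.
\end{proof}

Applying the two lemmas to condition~\eqref{eqn:two} gives the following.

\begin{corollary}
For every finitely generated positive commutative monoid $\K$, the
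consistency of two $\K$-relations is decidable in polynomial time.
\end{corollary}

\section{Consistency of Three or More $\K$-Relations} \label{sec:many}

With more than two $\K$-relations, both the schema and the monoid matter.
This section defines the classes that appear in the classification and
establishes the structural facts that we need about them.

\paragraph{Acyclic Hypergraphs}
A schema is a hypergraph $H=(V,\{X_1,\ldots,X_m\})$ whose vertices are
attributes and whose hyperedges are non-empty sets with union~$V$. A
collection \emph{over $H$} has one $\K$-relation $R_i(X_i)$ for each
hyperedge. The \emph{reduction} $\Red(H)$ keeps only the maximal
hyperedges, and $H$ is \emph{reduced} if $H=\Red(H)$. For non-empty
$W\subseteq V$, the hyperedges of $H[W]$ are the non-empty sets
$X_i\cap W$. In the \emph{primal graph} of $H$, two attributes are adjacent
if some hyperedge contains both. A \emph{join tree} is a tree on the
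hyperedges in which those containing any given attribute form a subtree.
The hypergraph is \emph{acyclic} if it has a join tree, and \emph{cyclic}
otherwise. It is acyclic if and only if its primal graph is chordal and
each clique of that graph lies in a hyperedge \cite{BFMY83}.

\begin{lemma}[cf.\ \cite{AK25}] \label{lem:lift}
Let $H$ be acyclic, and fix a join tree. A collection $R_1,\ldots,R_m$ over
$H$ is globally consistent if and only if there are lifts
$\hat R_1,\ldots,\hat R_m$ such that
\begin{equation} \label{eqn:tree}
\hat R_i[X_i\cap X_j]=\hat R_j[X_i\cap X_j]
\quad\text{whenever $X_i$ and $X_j$ are adjacent in the tree.}
\end{equation}
\end{lemma}

\begin{proof}
The marginals of a lifted witness satisfy~\eqref{eqn:tree}. Conversely,
\eqref{eqn:tree} implies the same equation for all $i$ and $j$, because
every hyperedge on the path from $X_i$ to $X_j$ contains $X_i\cap X_j$.
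Each coordinate of the lifts is thus a pairwise consistent collection of
bags. Over an acyclic schema, such a collection has a witness
\cite[Theorem~2]{AK21}. These witnesses are the coordinates of a lifted
witness.
\end{proof}

\paragraph{Interval and Hierarchical Hypergraphs}
We call $H$ an \emph{interval} hypergraph if $\Red(H)$ has a join tree that
is a path. We call $H$ \emph{hierarchical} if, for every two attributes,
the sets of hyperedges of $\Red(H)$ that contain them are nested or
disjoint. A family of nested or disjoint sets is a family of intervals in a
suitable linear order, so hierarchical hypergraphs are interval
hypergraphs. On the attributes $A_1,\ldots,A_n$, let $P_n$ be the path with
hyperedges $\{A_i,A_{i+1}\}$, let $C_n$ be the cycle obtained by adding
$\{A_n,A_1\}$, and let $H_n$ have all sets of size $n-1$ as hyperedges. The
path $P_4$ is interval but not hierarchical. The schema $\{A,B,C\}$,
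$\{A,A'\}$, $\{B,B'\}$, $\{C,C'\}$ is acyclic but not interval.

Three vertices of a graph form an \emph{asteroidal triple} if every two of
them are joined by a path that avoids the third and all its neighbors.

\begin{lemma} \label{lem:obstr}
Let $H$ be a reduced hypergraph.
\begin{enumerate} \itemsep=0pt
\item If $H$ is cyclic, then some $\Red(H[W])$ is isomorphic to $C_n$ with
$n\ge4$ or to $H_n$ with $n\ge3$.
\item If $H$ is acyclic but not interval, then its primal graph has an
asteroidal triple.
\item If $H$ is acyclic but not hierarchical, then some $\Red(H[W])$ is
isomorphic to~$P_4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is \cite[Lemma~3]{AK21}. In (2) and (3), the primal graph is
chordal and the hyperedges are its maximal cliques. A chordal graph without
asteroidal triples is an interval graph \cite{LB62}, and the maximal
cliques of an interval graph can be ordered so that those containing any
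given vertex are consecutive \cite{GH64}. This gives (2). In (3), there are
adjacent attributes $A$ and $B$, a maximal clique that contains $A$ but not
$B$, and one that contains $B$ but not~$A$. By maximality, the first has a
vertex $A'$ that is not adjacent to $B$, and the second has a vertex $B'$
that is not adjacent to~$A$. By chordality, $A'$ and $B'$ are not adjacent.
Take $W=\{A',A,B,B'\}$.
\end{proof}

\paragraph{Peaks and Shadows}
A generator $g$ \emph{absorbs} a generator $h$ if $g+h\le g$; this implies
$h\le g$. A set $D\subseteq G$ is a \emph{down-set} if it contains every
generator $h$ such that $h\le g$ for some $g\in D$. For a down-set $D$, let
$D^\circ\subseteq D$ be the set of generators absorbed by some member
of~$D$. The members of $\Pk(D):=D\setminus D^\circ$ are the \emph{peaks}
of~$D$. Let $\pi_D:\Z^G\to\Z^{\Pk(D)}$ set all coordinates other than the
peaks to zero. If $D\subseteq D'$ are down-sets, then every peak of $D'$
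that lies in $D$ is a peak of $D$, and hence
\begin{equation} \label{eqn:proj}
\pi_{D'}\pi_D\,z=\pi_{D'}\,z\qquad\text{for all }z\in\Z^D .
\end{equation}
The \emph{shadow} of $x\in K$ on $D$ is the set
\[
S_D(x):=\pi_D\big(F(x)\cap\N^D\big).
\]
The next lemma says that all factorizations of a generator agree on the
peaks, while the other coordinates can be increased without bound.

\begin{lemma} \label{lem:gen}
Let $D$ be a down-set.
\begin{enumerate} \itemsep=0pt
\item Every factorization $z$ of a generator $g$ has the form $\one_g+w$,
where $w\in\N^G$ and $g$ absorbs every generator that occurs in~$w$. In
particular, if $g\in D$, then $z\in\N^D$ and $\pi_Dz=\pi_D\one_g$.
\item There is a vector $w_D\in\N^G$ with support exactly $D^\circ$ such
that $x+\varphi(w_D)=x$ whenever $g\le x$ for all $g\in D$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), the minimality of $G$ gives $z(g)\ge1$. So $z=\one_g+w$ with
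$g+\varphi(w)=g$, and the claim follows. For (2), consider all pairs
$(g,h)$ such that $g\in D$ absorbs~$h$. For each pair there is a
$w\in\N^G$ with $w(h)\ge1$ and $g+\varphi(w)=g$. Its support lies in
$D^\circ$, and $x+\varphi(w)=x$ whenever $g\le x$. Let $w_D$ be the sum of
these vectors.
\end{proof}

Once a set of coordinates can be increased without bound, the constraints
on those coordinates become linear.

\begin{lemma} \label{lem:lattice}
Let $x\in K$ and $w\in\N^G$ satisfy $x+\varphi(w)=x$, and let $P$ be the
support of~$w$. Let
$\Lambda_P(x)=\{y\in\Z^P:x+\varphi(y^+)=x+\varphi(y^-)\}$, where $y^+$ and
$y^-$ are the positive and negative parts of~$y$.
\begin{enumerate} \itemsep=0pt
\item If $z,z'\in F(x)$ and $z'-z\in\Z^P$, then $z'-z\in\Lambda_P(x)$.
\item If $z\in F(x)$ and $y\in\Lambda_P(x)$, then $z+y+Nw\in F(x)$ for all
large integers~$N$.
\item $\Lambda_P(x)$ is a group, and generators for it can be computed from
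$x$ and $P$ in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), note that $y=z'-z$ satisfies $z+y^+=z'+y^-$. Next, adding
$\varphi(w)$ is the identity on the set $O=x+\varphi(\N^P)$. Hence adding
$h\in P$ is a permutation of $O$, whose inverse is adding
$\varphi(w-\one_h)$. These permutations commute, so they define an action
of $\Z^P$ on $O$, and $\Lambda_P(x)$ is the stabilizer of~$x$. It is thus a
group, and it contains~$w$. If $y\in\Lambda_P(x)$ and $y+Nw\ge0$, then
$x+\varphi(y+Nw)=x$, which gives (2).

For fixed $P$, only finitely many groups arise in this way. Indeed, if
$z\le z'$ coordinatewise, then
$\Lambda_P(\varphi(z))\subseteq\Lambda_P(\varphi(z'))$. By Dickson's Lemma,
infinitely many distinct groups would yield an infinite strictly ascending
chain of subgroups of $\Z^P$, which is impossible. So there is a constant
$c$ such that each of these groups is generated by its members in
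$[-c,c]^P$. These members are found with a constant number of equality
tests in~$\K$.
\end{proof}

\paragraph{Regular, Rigid, and Rectangular Monoids}
Let $B\subseteq\Z^G$ be linearly independent. A \emph{$B$-box} is a set of
the form $\{a+\sum_{f\in B}\lambda_ff:\lambda_f\in I_f\}$, where $a\in\Z^G$
and each $I_f$ is a non-empty, possibly unbounded, interval of integers.
\begin{itemize} \itemsep=0pt
\item $\K$ is \emph{regular} if $x+x\le x$ for all $x$; equivalently, if
every generator absorbs itself.
\item $\K$ is \emph{rigid} if every shadow has at most one element.
\item $\K$ is \emph{rectangular} if one can choose a linearly independent
set $B_D\subseteq\Z^{\Pk(D)}$ for each down-set $D$ so that
\begin{enumerate} \itemsep=0pt
\item[(R1)] every non-empty shadow on $D$ is a $B_D$-box, and
\item[(R2)] if $D\subseteq D'$ and $f\in B_D$, then
$\pi_{D'}f\in\{0\}\cup B_{D'}\cup(-B_{D'})$.
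\end{enumerate}
\end{itemize}
The last two notions are stated in terms of $G$, and our results hold for
every choice of~$G$. In a regular monoid no down-set has a peak, so regular
monoids are rigid. Rigid monoids are rectangular, with $B_D=\emptyset$.

\begin{example}
Let $\K$ be $\{0,\ldots,k\}$ with the addition $\min(x+y,k)$, so that
$G=\{1\}$. For $k=1$ this is the Boolean monoid, which is regular. For
$k\ge2$, the generator is a peak of $G$, and the shadows on $G$ are
singletons and the set $\{k,k+1,\ldots\}$. So $\K$ is rectangular but not
rigid. The monoids $\N$ and $\N\cup\{\infty\}$ are rigid but not regular.
\end{example}

\begin{example}
Let $\K$ be cancellative. Then $\K$ is naturally ordered, no generator
absorbs any generator, and every $D\subseteq G$ is a down-set with
$\Pk(D)=D$. The set $L=\{z-z':\varphi(z)=\varphi(z')\}$ is a group, and
$F(\varphi(z))=(z+L)\cap\N^G$. So $\K$ is not regular, and it is rigid if
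and only if $L=\{0\}$, that is, if and only if it is free on~$G$.

Moreover, $\K$ is rectangular if and only if $L$ has a basis of vectors
with pairwise disjoint supports. Given such a basis, let $B_D$ consist of
its members in~$\Z^D$. Conversely, under (R1), the members of $B_G$ along
which some $F(x)$ varies form a basis of~$L$. Suppose that two of them, $f$
and $f'$, are non-zero at a common coordinate; after changing signs, both
are positive there. Let $z$ be the coordinatewise maximum of $0$, $f$,
and~$f'$. The box $F(\varphi(z))$ contains $z$, $z-f$, and $z-f'$. Hence it
contains $z-f-f'$, which has a negative coordinate, a contradiction.

For a submonoid of $\N$, the group $L$ has rank $|G|-1$, and each of its
non-zero members has at least two non-zero coordinates. So such a monoid is
rigid if and only if $|G|=1$, and rectangular if and only if $|G|\le2$.
\end{example}

\paragraph{Wires}
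We need a usable obstruction to rectangularity. A \emph{basic set} on $D$
is a set $S_D(x)\cap(c-S_D(x))$, where $x\ne0$ and $c\in\Z^{\Pk(D)}$. It is
finite, because its members lie between $0$ and~$c$. Let the families
$\cF_D$, one for each down-set, be the smallest families of finite subsets
of $\Z^{\Pk(D)}$ such that
\begin{itemize} \itemsep=0pt
\item $\cF_D$ contains the basic sets on $D$;
\item $\cF_D$ is closed under translation, negation, and intersection;
\item if $D\subseteq D'$ and $A\in\cF_D$, then $\pi_{D'}(A)\in\cF_{D'}$.
\end{itemize}
A \emph{wire} on $D$ is a vector $f\neq0$ such that $\{0,f\}\in\cF_D$.

\begin{lemma} \label{lem:wires}
If $\K$ is not rectangular, then for some down-set $D$ and some $k\ge3$
there is a list $f_1,\ldots,f_k$ of wires on $D$ that has sum zero and has
no non-empty proper sublist with sum zero.
\end{lemma}

\begin{proof}
Wires come in pairs $\pm f$. Let $B_D$ contain one member of each pair of
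wires on~$D$. If some $B_D$ is linearly dependent, then an integer
dependency gives a non-empty list of wires with sum zero in which no two
entries are opposite. A minimal non-empty sublist with sum zero has at
least three entries, as required. So assume that every $B_D$ is linearly
independent. We show that $\K$ is then rectangular. Condition (R2) follows
from the third closure rule. For (R1), fix~$D$.

If some member of $\cF_D$ contains $0$ and $f$, let $\hull(f)$ be the
smallest such member. It exists because the members of $\cF_D$ are finite
and $\cF_D$ is closed under intersection. The set $f-\hull(f)$ is also a
member that contains $0$ and $f$, so it equals $\hull(f)$. Thus $\hull(f)$
is symmetric about~$f/2$. A finite non-empty set has at most one center of
symmetry, and therefore
\begin{equation} \label{eqn:hull}
y\in\hull(f)\setminus\{f\}\quad\text{implies}\quad\hull(y)\subsetneq\hull(f).
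\end{equation}
If $v-u$ is an integer combination of $B_D$, let $[u,v]$ be the smallest
$B_D$-box that contains $u$ and~$v$. We claim that, whenever $\hull(f)$ is
defined, $f$ is an integer combination of $B_D$ and
$[0,f]\subseteq\hull(f)$.

We use induction on $|\hull(f)|$. The claim is trivial for $f=0$.
Otherwise, choose a non-zero $y\in\hull(f)$ for which $|\hull(y)|$ is
least. By~\eqref{eqn:hull}, we have $\hull(y)=\{0,y\}$, so $y$ is a wire.
By symmetry, $f-y\in\hull(f)\setminus\{f\}$, so the induction hypothesis
applies to $f-y$. Hence $f$ is an integer combination of $B_D$, and
$\hull(f)$ contains $[0,f-y]$ and its mirror image $[y,f]$. Since $y$ or
$-y$ is in $B_D$, these two boxes differ from $[0,f]$ in one direction
only, and together they cover it. This proves the claim.

Now let $x\neq0$ and $u,v\in S_D(x)$. The basic set with $c=u+v$ contains
$u$ and $v$, so $u+\hull(v-u)\subseteq S_D(x)$. By the claim,
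$[u,v]\subseteq S_D(x)$. A non-empty set that contains the box between
every two of its points is the product of its coordinate projections, and
these are intervals; so it is a box. Since $S_D(0)=\{0\}$ is also a box,
(R1) holds.
\end{proof}

\section{Complexity of Consistency} \label{sec:complexity}

For a fixed hypergraph $H$, let $\GCP(H,\K)$ be the problem of deciding
whether a given collection of $\K$-relations over $H$ is globally
consistent. Hardness always refers to polynomial-time many-one reductions.

\subsection{The Decision Problem}

For the Boolean monoid, $\GCP(H,\K)$ is solvable in polynomial time for
every~$H$. For the bag monoid, it is solvable in polynomial time if $H$ is
acyclic and NP-complete if $H$ is cyclic \cite[Theorem~4]{AK21}. Both facts
are instances of our main result.

\begin{theorem} \label{thm:main}
Let $\K$ be a finitely generated positive commutative monoid and let $H$ be
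a hypergraph.
\begin{enumerate} \itemsep=0pt
\item If $H$ is hierarchical, then $\GCP(H,\K)$ is solvable in polynomial time.
\item If $H$ is interval but not hierarchical, and $\K$ is naturally
ordered, then $\GCP(H,\K)$ is solvable in polynomial time if $\K$ is
rectangular, and is NP-complete otherwise.
\item If $H$ is acyclic but not interval, then $\GCP(H,\K)$ is solvable in
polynomial time if $\K$ is rigid, and is NP-complete otherwise.
\item If $H$ is cyclic, then $\GCP(H,\K)$ is solvable in polynomial time if
$\K$ is regular, and is NP-complete otherwise.
\end{enumerate}
\end{theorem}

Since the classes of schemas and the classes of monoids form chains, the
theorem has the following form for naturally ordered monoids.

\begin{corollary}
Let $\K$ be a finitely generated, naturally ordered commutative monoid. The
problem $\GCP(H,\K)$ is solvable in polynomial time if $H$ is hierarchical,
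or $H$ is interval and $\K$ is rectangular, or $H$ is acyclic and $\K$ is
rigid, or $\K$ is regular. In all other cases it is NP-complete.
\end{corollary}

A monoid has the \emph{transportation property} if every two finite
non-empty lists of elements with the same sum are the row sums and the
column sums of some matrix. For such a monoid, a collection over an acyclic
schema is globally consistent as soon as every two of its members have the
same marginal on their shared attributes \cite{AK25}. This can be tested in
polynomial time. Together with part (4), it gives a second full dichotomy.

\begin{corollary}
Let $\K$ be a finitely generated positive commutative monoid with the
transportation property. The problem $\GCP(H,\K)$ is solvable in polynomial
time if $H$ is acyclic or $\K$ is regular, and is NP-complete otherwise.
\end{corollary}

The proof of Theorem~\ref{thm:main} takes up the rest of this section. We
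start with three routine facts, the second of which is
\cite[Lemma~4]{AK21} for bags.

\begin{lemma} \label{lem:basic}
For every hypergraph $H$, the following statements hold.
\begin{enumerate} \itemsep=0pt
\item $\GCP(H,\K)$ is in NP.
\item $\GCP(\Red(H[W]),\K)$ reduces to $\GCP(H,\K)$ for every non-empty $W\subseteq V$.
\item $\GCP(H,\K)$ reduces to $\GCP(\Red(H),\K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), the join $J$ has polynomial size because $H$ is fixed. Introduce
an unknown vector $T(t)\in\N^G$ for each $t\in J$. For each $i$ and each
$r\in R_i'$, guess which linear set of Theorem~\ref{thm:ES} contains the
pair formed by the marginal $T(r)$ and the given factorization of~$R_i(r)$.
What remains is an integer program of polynomial size.

For (2), take a collection over $\Red(H[W])$. For each hyperedge $X$ of
$H$, choose a hyperedge of $\Red(H[W])$ that contains $X\cap W$, take the
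marginal of its $\K$-relation on $X\cap W$, and pad the tuples with a fixed
value on each attribute of $X\setminus W$. Padding turns a witness for the
old collection into one for the new collection. Taking the marginal on $W$
does the converse, because each old $\K$-relation occurs, padded, in the
new collection.

For (3), check that the $\K$-relation of each non-maximal hyperedge is a
marginal of that of a maximal hyperedge containing it, and then discard it.
\end{proof}

From now on, we may assume that $H$ is reduced.

\subsection{The Tractable Cases}

\begin{lemma} \label{lem:hier}
If $H$ is hierarchical, then $\GCP(H,\K)$ is solvable in polynomial time.
\end{lemma}

\begin{proof}
Consider any sequence $X_1,\ldots,X_m$ of possibly empty or repeated sets
of attributes such that the sets $\{i:A\in X_i\}$ are pairwise nested or
disjoint. For a collection $\cR$ over it, let $\Tot(\cR)\subseteq\N^G$ be
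the set of totals $\sum_tT(t)$ of its lifted witnesses~$T$. We prove the
following by induction on $m$ plus the number of attributes:
\begin{enumerate} \itemsep=0pt
\item[(a)] $\Tot(\cR)$ is $c$-flexible, for a constant $c$ independent of $\cR$;
\item[(b)] membership in $\Tot(\cR)$ is decidable in polynomial time;
\item[(c)] in polynomial time, one can find a member of $\Tot(\cR)$ or
determine that it is empty.
\end{enumerate}
The lemma follows from (c). If $m=1$ and $X_1=\emptyset$, then $\Tot(\cR)$
is a set $F(x)$, and Lemma~\ref{lem:flex}(1) applies.

Suppose that some attribute $A$ is in every~$X_i$. For each value $a$ of
$A$ that occurs in a support, let $\cR_a$ be obtained by keeping the tuples
with this value and dropping~$A$. Then $\Tot(\cR)=\sum_a\Tot(\cR_a)$, and
all $\cR_a$ are over the same smaller sequence. So (a) follows from
Lemma~\ref{lem:flex}(2), (c) follows by adding members of the summands, and
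(b) follows from Lemma~\ref{lem:sum}.

In the remaining case, $m\ge2$ and the indices split into two non-empty
parts that share no attribute. Indeed, take as one part a maximal set of
the form $\{i:A\in X_i\}$, or a single index if there are no attributes.
Let $\cR_1$ and $\cR_2$ be the two subcollections. Two $\N^G$-relations
over disjoint sets of attributes are consistent exactly when their totals
agree, so $\Tot(\cR)=\Tot(\cR_1)\cap\Tot(\cR_2)$. Now (a) follows from
Lemma~\ref{lem:flex}(3), and (b) is immediate. For (c), if neither set is
empty, apply Lemma~\ref{lem:sum} to $\Tot(\cR_1)$ and $-\Tot(\cR_2)$ with
$v=0$.
\end{proof}

The other three algorithms begin with the same preprocessing. For
$r\in R_i'$, write $x_r=R_i(r)$; the tuple $r$ determines~$i$. Compute the
join $J$, and for each $t\in J$ compute the down-set
\[
D_t:=\{g\in G:g\le R_i(t[X_i])\text{ for all }i\in[m]\}.
\]
For a tuple $s$ over a subset of $V$, let $D_s$ be the union of the sets
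$D_t$ such that $t\in J$ extends~$s$. This is a down-set too. Every lifted
witness $T$ satisfies $T(t)\in\N^{D_t}$, and hence
\begin{equation} \label{eqn:support}
T(s)\in\N^{D_s}\qquad\text{for all }s .
\end{equation}
So we reject if some $x_r$ has no factorization in $\N^{D_r}$. Otherwise,
we compute one such factorization $z_r$ for each~$r$.

\begin{lemma} \label{lem:linear}
If $\K$ is regular, or if $\K$ is rigid and $H$ is acyclic, then
$\GCP(H,\K)$ is solvable in polynomial time.
\end{lemma}

\begin{proof}
Let $U$ be the $\N^G$-relation that maps $t\in J$ to the vector $w_{D_t}$
of Lemma~\ref{lem:gen}(2), and maps all other tuples to zero. For
$r\in R_i'$, the support of the vector $U(r)$ is the union of the sets
$D_t^\circ$ over the extensions $t\in J$ of $r$, which is $D_r^\circ$.
Also, $x_r+\varphi(U(r))=x_r$. Thus Lemma~\ref{lem:lattice} applies. Let
$\Lambda_r=\Lambda_{D_r^\circ}(x_r)$. Since we can compute generators of
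$\Lambda_r$, membership in it can be expressed by linear equations in new
integer unknowns.

Assume first that $\K$ is regular, so that $D^\circ=D$ for every down-set.
We ask for vectors $y_t\in\Z^{D_t}$, for $t\in J$, such that
\[
\Big(\sum_{t\in J:\;t[X_i]=r}y_t\Big)-z_r\in\Lambda_r
\qquad\text{for all $i\in[m]$ and $r\in R_i'$.}
\]
This is a system of linear equations over~$\Z$. A lifted witness solves it,
by~\eqref{eqn:support} and Lemma~\ref{lem:lattice}(1). Conversely, given a
solution, the vectors $y_t+NU(t)$ are non-negative for large $N$, and they
form a lifted witness by Lemma~\ref{lem:lattice}(2).

Assume next that $\K$ is rigid and $H$ is acyclic. We ask for vectors
$y_r\in\Lambda_r$ such that the functions $r\mapsto z_r+y_r$ on
$R'_1,\ldots,R'_m$ satisfy~\eqref{eqn:tree}, with negative coordinates
allowed. This is again a system of linear equations over~$\Z$. If $T$ is a
lifted witness, then $T(r)$ and $z_r$ both lie in $F(x_r)\cap\N^{D_r}$. By
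rigidity they agree on the peaks of $D_r$, so $y_r=T(r)-z_r$ is in
$\Lambda_r$ by Lemma~\ref{lem:lattice}(1), and we get a solution.
Conversely, given a solution, the functions $r\mapsto z_r+y_r+NU(r)$ are
lifts for large $N$, by Lemma~\ref{lem:lattice}(2). They
satisfy~\eqref{eqn:tree} because the marginals of $U$ do. By
Lemma~\ref{lem:lift}, the collection is globally consistent.
\end{proof}

For interval hypergraphs we use a theorem of Edmonds and Johnson on
bidirected graphs (\cite{EJ70}; see \cite[Chapter~36]{Sch03}). It states
that integer feasibility of a system $M\lambda=d$, $l\le\lambda\le u$ is
decidable in polynomial time if $M$ is an integer matrix in which the
absolute values in each column sum to at most~$2$. Infinite bounds are
allowed, since they can be replaced by finite ones of polynomial bit-size.

\begin{lemma} \label{lem:flow}
If $\K$ is naturally ordered and rectangular, and $H$ is an interval
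hypergraph, then $\GCP(H,\K)$ is solvable in polynomial time.
\end{lemma}

\begin{proof}
Let the path $X_1,\ldots,X_m$ be a join tree, and put
$Z_i=X_i\cap X_{i+1}$. For a family $a=(a_r)$ of vectors indexed by the
tuples in the supports, for $i<m$, and for a $Z_i$-tuple $s$, let
\[
\Delta_{i,s}(a):=\sum_{r\in R_i':\;r[Z_i]=s}a_r\;-\sum_{r\in R_{i+1}':\;r[Z_i]=s}a_r .
\]
We claim that the collection is globally consistent if and only if some
family $a$ satisfies
\begin{equation} \label{eqn:flow}
a_r\in S_{D_r}(x_r)\ \text{ for all $r$},\qquad
\pi_{D_s}\Delta_{i,s}(a)=0\ \text{ for all $i$ and $s$}.
\end{equation}
Note that $D_r\subseteq D_s$ if $r$ extends~$s$. Given a lifted witness
$T$, the family $a_r=\pi_{D_r}T(r)$ satisfies~\eqref{eqn:flow},
by~\eqref{eqn:proj} and~\eqref{eqn:support}.

Conversely, assume~\eqref{eqn:flow}, and choose
$u_r\in F(x_r)\cap\N^{D_r}$ with $\pi_{D_r}u_r=a_r$. By~\eqref{eqn:proj},
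each $\Delta_{i,s}(u)$ vanishes outside $D_s^\circ$. Suppose that its
coordinate $h$ is non-zero. Then there are a tuple $t\in J$ that extends
$s$ and a generator $g\in D_t$ that absorbs~$h$. Since $\K$ is naturally
ordered, $g+h=g$, and so $x_{t[X_j]}+h=x_{t[X_j]}$ for every~$j$. We may
therefore add $\one_h$ to $u_{t[X_j]}$ for all $j\le i$, or for all $j>i$,
and still have factorizations. The first operation raises
$\Delta_{i,s}(u)$ by $\one_h$, the second lowers it by $\one_h$, and
neither changes any other $\Delta_{i',s'}(u)$. Repeating this makes all
$\Delta_{i,s}(u)$ zero. The claim now follows from Lemma~\ref{lem:lift}.

It remains to decide~\eqref{eqn:flow}. By (R1), its first condition says
that
\[
a_r=\pi_{D_r}z_r+\sum_{f\in B_{D_r}}\lambda_{r,f}\,f,
\]
where each integer $\lambda_{r,f}$ ranges over an interval. The endpoints
of that interval are optima of a constant number of integer programs of
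constant dimension, by Theorem~\ref{thm:ES}, so they can be computed in
polynomial time. Substitute these expressions into the second condition.
Only polynomially many pairs $(i,s)$ give a non-trivial equation. By (R2),
each variable in the equation for $(i,s)$ is multiplied by zero or, up to
sign, by a member of~$B_{D_s}$. If the constant term is not an integer
combination of $B_{D_s}$, we reject. Otherwise, the equation is equivalent
to one scalar equation for each member of~$B_{D_s}$. A variable
$\lambda_{r,f}$ with $r\in R_i'$ can occur only for the pairs
$(i-1,r[Z_{i-1}])$ and $(i,r[Z_i])$. For each of them it occurs in at most
one scalar equation, with coefficient~$\pm1$. So the theorem of Edmonds and
Johnson applies.
\end{proof}

\subsection{The NP-Hard Cases}

Two of the three reductions start from the \emph{triangle partition
problem}, which is NP-complete \cite{Col84}. Its input is a tripartite
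graph with parts $U_1,U_2,U_3$. Let $M\subseteq U_1\times U_2\times U_3$ be
the set of its triangles. The question is whether some $M_0\subseteq M$
covers every edge exactly once. Let $E_i$ be the set of edges with no end
in $U_i$, and let $d(e)$ be the number of triangles that contain the
edge~$e$. We may assume that $d(e)\ge1$ for all~$e$.

\begin{lemma} \label{lem:cyclic}
If $H$ is cyclic and $\K$ is not regular, then $\GCP(H,\K)$ is NP-hard.
\end{lemma}

\begin{proof}
Let $p$ be a generator that does not absorb itself. By
Lemma~\ref{lem:gen}(1), every $z\in F(p)$ has $z(p)=1$. By
Lemmas~\ref{lem:obstr} and~\ref{lem:basic}, it suffices to treat $C_n$
and~$H_n$. In both cases, $A_i$ takes values in $U_i$ for $i\le3$.

For $C_n$ with $n\ge4$, encode a triangle $(a_1,a_2,a_3)$ by the tuple
$(a_1,a_2,a_3,e,\ldots,e)$, where $e$ is the edge $a_1a_3$. On each
hyperedge, annotate the projections of these tuples with~$p$. The join of
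the supports consists of exactly the encoded triangles. Each support is in
bijection with one of $E_1,E_2,E_3$, all three occur, and the tuple for an
edge is extended by exactly the triangles that contain that edge. So a
partition $M_0$, annotated with $p$, is a witness. Conversely, the
$p$-coordinates of a lifted witness are non-negative integer weights on the
triangles that add up to $1$ on every edge. They define a partition.

For $H_n$ with $n\ge3$, we use complementary layers, as in
\cite[Lemma~7]{AK21}. The attributes $A_4,\ldots,A_n$ take values in
$\{0,1\}$. Call $\sigma\in\{0,1\}^{n-3}$ even or odd according to its
number of ones. For $i\le3$ and $e\in E_i$, the $\K$-relation that omits
$A_i$ annotates $(e,\sigma)$ with $p$ if $\sigma$ is even, and with
$(d(e)-1)p$ if $\sigma$ is odd. For $i>3$, the $\K$-relation that omits
$A_i$ annotates every member of $M\times\{0,1\}^{n-4}$ with~$p$. Given a
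partition $M_0$, annotate $(\tau,\sigma)$ with $p$ if $\tau\in M_0$ and
$\sigma$ is even, or if $\tau\in M\setminus M_0$ and $\sigma$ is odd. This
is a witness. Conversely, the tuples with $\sigma=0$ in the support of a
lifted witness are triangles, and their $p$-coordinates add up to $1$ on
every edge.
\end{proof}

\begin{lemma} \label{lem:triple}
If $H$ is acyclic but not interval, and $\K$ is not rigid, then
$\GCP(H,\K)$ is NP-hard.
\end{lemma}

\begin{proof}
Since $\K$ is not rigid, there are an element $x\ne0$, a down-set $D$, and
a peak $p$ of $D$ such that $z(p)$ takes at least two values as $z$ ranges
over $F(x)\cap\N^D$. Let $\alpha<\beta$ be the two smallest values, and let
$u,v\in F(x)\cap\N^D$ attain them, in this order.

By Lemma~\ref{lem:obstr}, the primal graph has an asteroidal triple
$A_1,A_2,A_3$. Let $Q_i$ be the vertex set of a path that joins the other
two members of the triple and avoids $A_i$ and its neighbors. A hyperedge
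that contains $A_i$ is disjoint from $Q_i$, so it contains no other~$A_j$.
In a join tree, the hyperedges that meet $Q_i$ form a subtree. These three
subtrees intersect pairwise, so by the Helly property of subtrees they have
a common node~$X^*$. Thus $X^*$ meets every $Q_i$ and contains no~$A_i$.

\emph{Construction.} Take an instance of the triangle partition problem.
For each edge $e$, let $c_e=(d(e)-1)u+v$, and let $L_e$ be a list in which
each generator $g$ occurs $c_e(g)$ times. Let
$\tau=(\tau_1,\tau_2,\tau_3)$ be a triangle with edges $e_i\in E_i$, and
let $\ell_i$ be a position in $L_{e_i}$ for $i=1,2,3$. Define a $V$-tuple
$t=\langle\tau;\ell_1,\ell_2,\ell_3\rangle$ as follows. The value of an
attribute $B$ records the vertex $\tau_j$ for each $j$ such that
$B\in Q_j$. The value of $A_i$ records, in addition, the position~$\ell_i$.
An attribute with nothing to record has a fixed value. In particular, $A_i$
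records exactly the pair $(e_i,\ell_i)$.

Let $X$ be a hyperedge. If $X$ contains no $A_i$, then $t[X]$ depends only
on $\tau$; denote it by $\tau_X$. Let $R_X(r)$ be the sum of one copy of
$x$ for each $\tau\in M$ with $\tau_X=r$. If $X$ contains $A_i$, then
$t[X]$ depends only on $(e_i,\ell_i)$, and it determines this pair. Let
$R_X$ annotate this tuple with the entry of $L_{e_i}$ at position~$\ell_i$.
All other annotations are zero.

\emph{A partition gives a witness.} Put $z_\tau=v$ for $\tau\in M_0$ and
$z_\tau=u$ for all other triangles. Then $\sum_{\tau\ni e}z_\tau=c_e$ for
every edge~$e$. So the occurrences of generators in the vectors $z_\tau$
with $\tau\ni e$ can be matched bijectively to the positions of $L_e$, each
to a position that holds the same generator. An occurrence of $g$ in
$z_\tau$ is thereby matched to three positions $\ell_1,\ell_2,\ell_3$.
Annotate $\langle\tau;\ell_1,\ell_2,\ell_3\rangle$ with~$g$. The
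annotations of the tuples for $\tau$ add up to $x$, and each position of
each list is used once. So this is a witness.

\emph{A witness gives a partition.} Let $T$ be a lifted witness and let $t$
be in its support. Each $t[X]$ is in the support of $R_X$, so adjacent
attributes of $Q_j$ record the same vertex of $U_j$ in~$t$. Hence all
attributes of $Q_j$ record one vertex $\tau_j(t)$. Each $A_i$ records an
edge, so $\tau(t)=(\tau_1(t),\tau_2(t),\tau_3(t))$ is a triangle. For
$\tau\in M$, let $z_\tau$ be the sum of the vectors $T(t)$ with
$\tau(t)=\tau$. The hyperedge $X^*$ records all three vertices, so $z_\tau$
is the marginal of $T$ at $\tau_{X^*}$, and $R_{X^*}(\tau_{X^*})=x$.
Therefore $z_\tau\in F(x)$.

Let $e\in E_i$. By considering a hyperedge that contains $A_i$, we see that
$\sum_{\tau\ni e}z_\tau$ is a sum of factorizations of the entries
of~$L_e$, one for each entry. These entries are in~$D$. By
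Lemma~\ref{lem:gen}(1), the sum lies in $\N^D$, and its $p$-coordinate is
$c_e(p)=(d(e)-1)\alpha+\beta$. Hence every $z_\tau$ lies in
$F(x)\cap\N^D$, so $z_\tau(p)$ is either $\alpha$ or at least~$\beta$. It
follows that exactly one triangle containing $e$ has $z_\tau(p)\neq\alpha$.
These triangles form a partition.
\end{proof}

\begin{lemma} \label{lem:path}
If $H$ is acyclic but not hierarchical, and $\K$ is naturally ordered but
not rectangular, then $\GCP(H,\K)$ is NP-hard.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:obstr} and~\ref{lem:basic}, we may assume that $H=P_4$.
We go through an intermediate problem. A \emph{network} is a directed
multigraph without loops, labeled as follows. Each node $v$ has a down-set
$D_v$ and a \emph{demand} $\delta_v\in\Z^{\Pk(D_v)}$. Each arc $e$ has a
down-set $D_e$, contained in the down-sets of both its ends, and a set
$Y_e\in\cF_{D_e}$. A \emph{flow} is a choice of $a_e\in Y_e$ for all arcs
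such that
\[
\pi_{D_v}\Big(\sum_{e\text{ entering }v}a_e-\sum_{e\text{ leaving }v}a_e\Big)=\delta_v
\qquad\text{for every node }v.
\]

\emph{Step 1: from exact covers to flows.} We reduce from exact cover by
3-sets, which is NP-complete \cite{GJ79}. Let $D$ and $f_1,\ldots,f_k$ be
as in Lemma~\ref{lem:wires}. All nodes and arcs get the down-set~$D$. An
arc \emph{of type $j$} carries the set $\{0,f_j\}$, and it is \emph{active}
if the flow chooses~$f_j$. Create a node with demand $f_1$ for each of the
$q$ elements to be covered, and a hub with demand $-qf_1$.

For each given 3-set, create nodes $o_1,o_2,o_3,n_1,n_2$ with demand zero.
Each $o_i$ has one outgoing arc of each type, and each $n_i$ has one
incoming arc of each type. The arc of type 1 from $o_i$ goes to the $i$-th
element of the set. For $i=1,2$, the arc of type 2 from $o_i$ and the arc
of type 3 from $o_{i+1}$ go to~$n_i$. All remaining arcs have their other
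end at the hub.

By the choice of $f_1,\ldots,f_k$, the demand of one of these five nodes is
met exactly when all or none of its arcs are active. The five nodes are
connected to each other, so they all make the same choice. The demand of an
element is met exactly when one of its arcs is active. The equation at the
hub is implied by the sum of the other equations. So a flow exists if and
only if an exact cover does.

\emph{Step 2: reduction to basic sets.} Each set $\{0,f_j\}$ has a fixed
finite derivation from basic sets. We undo its operations one at a time,
preserving the existence of a flow. To undo a translation, adjust the
demands at the ends of the arc. To undo a negation, reverse the arc. To
undo an intersection of two members of $\cF_{D_e}$, subdivide $e$ by a node
with down-set $D_e$ and demand zero, and put one of the two sets on each
half. To undo a projection $Y_e=\pi_{D_e}(Y)$, where $Y\in\cF_{D'}$ and
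$D'\subseteq D_e$, relabel the arc with $D'$ and $Y$; this is correct
by~\eqref{eqn:proj}. In the resulting network, each arc $e$ carries a basic
set $S_{D_e}(x_e)\cap(c_e-S_{D_e}(x_e))$, where $x_e$ and $c_e$ come from a
fixed finite set. The size of the network and the coordinates of its
demands are polynomially bounded.

\emph{Step 3: from flows to factorizations.} Form the bipartite incidence
graph of the network. Its vertices are the nodes and the arcs, and each arc
$e$ is joined to its two ends by edges annotated with~$x_e$. Give each
vertex $u$ a \emph{target} $\kappa_u$. For an arc $e$, the target is $c_e$.
For a node $v$, it is $\delta_v+\pi_{D_v}\sum_{e\text{ leaving }v}c_e$.
Given a factorization of the annotation of each edge, let $\zeta_u$ be the
sum of these factorizations over the edges at~$u$. We claim that a flow
exists if and only if the factorizations can be chosen so that
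\begin{equation} \label{eqn:pin}
\zeta_u\in\N^{D_u}\quad\text{and}\quad\pi_{D_u}\zeta_u=\kappa_u
\qquad\text{for every vertex }u .
\end{equation}
Indeed, at an arc $e$, condition~\eqref{eqn:pin} says that both
factorizations are in $\N^{D_e}$ and that their images under $\pi_{D_e}$
are $a_e$ at the head and $c_e-a_e$ at the tail, for some vector~$a_e$. The
possible vectors $a_e$ are exactly the members of~$Y_e$. Given this,
\eqref{eqn:proj} shows that~\eqref{eqn:pin} at a node is the equation for
its demand. If some target has a negative coordinate, there is no flow, and
we output a fixed inconsistent collection.

\emph{Step 4: the $\K$-relations.} For each vertex $u$ and each
$g\in D_u$, add a new leaf on the opposite side, joined to $u$ by an edge
annotated with~$g$. Give every vertex a list of generators. The list of
such a leaf has the single entry~$g$. The list of an original vertex $u$
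contains each $g\in D_u$ exactly $\kappa_u(g)+1$ times. Let $A_2$ and $A_3$
range over the two sides, and let $R_2(A_2A_3)$ be the annotated graph. Let
$R_1(A_1A_2)$ annotate $(\ell,u)$ with the $\ell$-th entry of the list
of~$u$, and define $R_3(A_3A_4)$ symmetrically. By Lemma~\ref{lem:lift},
these three $\K$-relations are globally consistent if and only if all edge
annotations and list entries can be factorized so that, at each vertex, the
sum over the edges equals the sum over the list.

Suppose that such factorizations exist, and let $u$ be an original vertex.
By Lemma~\ref{lem:gen}(1), the sum over its list lies in $\N^{D_u}$ and has
coordinate $\kappa_u(p)+1$ at each peak~$p$ of~$D_u$. By the same lemma,
the edges to its leaves contribute exactly $1$ to each such coordinate.
So~\eqref{eqn:pin} holds.

Conversely, suppose that~\eqref{eqn:pin} holds. Give the factorization
$\one_g$ to every leaf edge and every list entry annotated with~$g$. The
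sums agree at the leaves. At an original vertex $u$, the sum over the edges
exceeds the sum over the list by $\zeta_u-\kappa_u\in\N^{D_u^\circ}$. Each
$h\in D_u^\circ$ is absorbed by some $g\in D_u$, and then $g+h=g$ because
$\K$ is naturally ordered. So we can add the missing copies of $\one_h$ to
the factorization of an entry $g$ in the list of~$u$. After this, the sums
agree at every vertex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:basic}, all the problems are in NP and we may assume that
$H$ is reduced. Part (1) is Lemma~\ref{lem:hier}. Part (2) follows from
Lemmas~\ref{lem:flow} and~\ref{lem:path}, part (3) from
Lemmas~\ref{lem:linear} and~\ref{lem:triple}, and part (4) from
Lemmas~\ref{lem:linear} and~\ref{lem:cyclic}.
\end{proof}

\section{Concluding Remarks} \label{sec:conclusions}

We have determined the complexity of global consistency for every fixed
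schema and every finitely generated, naturally ordered commutative monoid.
Unless P~=~NP, the tractable schemas of such a monoid form one of exactly
four classes: all schemas, the acyclic ones, the interval ones, or the
hierarchical ones. Relations, bags, $\langle2,3\rangle$, and
$\langle3,4,5\rangle$ realize these four possibilities, in this order.

One case remains open for finitely generated positive commutative monoids:
the schema is interval but not hierarchical, and the monoid is neither
naturally ordered nor rigid. In such a monoid, $g+h\le g$ need not imply
$g+h=g$. The absorbed coordinates are then subject to the group constraints
of Lemma~\ref{lem:lattice}, and these may interact with the flow on the
peaks. We do not know which of these interactions are tractable.

A second problem is to go beyond finitely generated monoids. The
classification would have to change. For instance, the non-negative
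rationals are not regular, yet their global consistency problem over any
fixed schema is a linear program of polynomial size.

\begin{thebibliography}{BFMY83}

\bibitem[AK21]{AK21}
A.~Atserias and Ph.~G. Kolaitis.
Structure and complexity of bag consistency.
In \emph{Proc.\ PODS}, 2021. Statements are numbered as in arXiv:2012.12126.

\bibitem[AK25a]{AK25}
A.~Atserias and Ph.~G. Kolaitis.
Consistency of relations over monoids.
\emph{J.~ACM}, 2025. arXiv:2312.02023.

\bibitem[AK25b]{AK25g}
A.~Atserias and Ph.~G. Kolaitis.
Gamma acyclicity, annotated relations, and consistency witness functions.
arXiv:2509.19621, 2025.

\bibitem[BFMY83]{BFMY83}
C.~Beeri, R.~Fagin, D.~Maier, and M.~Yannakakis.
On the desirability of acyclic database schemes.
\emph{J.~ACM}, 30(3):479--513, 1983.

\bibitem[CM18]{CM18}
L.~Chen and D.~Marx.
Covering a tree with rooted subtrees: parameterized and approximation algorithms.
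In \emph{Proc.\ SODA}, 2018.

\bibitem[Col84]{Col84}
C.~J. Colbourn.
The complexity of completing partial Latin squares.
\emph{Discrete Appl.\ Math.}, 8(1):25--30, 1984.

\bibitem[DS07]{DS07}
N.~Dalvi and D.~Suciu.
The dichotomy of conjunctive queries on probabilistic structures.
In \emph{Proc.\ PODS}, 2007.

\bibitem[EJ70]{EJ70}
J.~Edmonds and E.~L. Johnson.
Matching: a well-solved class of integer linear programs.
In \emph{Combinatorial Structures and Their Applications}, pages 89--92. Gordon and Breach, 1970.

\bibitem[ES69]{ES69}
S.~Eilenberg and M.~P. Sch\"utzenberger.
Rational sets in commutative monoids.
\emph{J.~Algebra}, 13(2):173--191, 1969.

\bibitem[Fed01]{Fed01}
T.~Feder.
Fanout limitations on constraint systems.
\emph{Theoret.\ Comput.\ Sci.}, 255:281--293, 2001.

\bibitem[GH64]{GH64}
P.~C. Gilmore and A.~J. Hoffman.
A characterization of comparability graphs and of interval graphs.
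\emph{Canad.\ J.\ Math.}, 16:539--548, 1964.

\bibitem[GJ79]{GJ79}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}. Freeman, 1979.

\bibitem[GKT07]{GKT07}
T.~J. Green, G.~Karvounarakis, and V.~Tannen.
Provenance semirings.
In \emph{Proc.\ PODS}, 2007.

\bibitem[Hir94]{Hir94}
Y.~Hirshfeld.
Congruences in commutative semigroups.
Report ECS-LFCS-94-291, University of Edinburgh, 1994.

\bibitem[HLY80]{HLY80}
P.~Honeyman, R.~E. Ladner, and M.~Yannakakis.
Testing the universal instance assumption.
\emph{Inform.\ Process.\ Lett.}, 10(1):14--19, 1980.

\bibitem[HOR13]{HOR13}
R.~Hemmecke, S.~Onn, and L.~Romanchuk.
$n$-fold integer programming in cubic time.
\emph{Math.\ Program.}, 137:325--341, 2013.

\bibitem[IJ94]{IJ94}
R.~W. Irving and M.~R. Jerrum.
Three-dimensional statistical data security problems.
\emph{SIAM J.\ Comput.}, 23(1):170--184, 1994.

\bibitem[KTT07]{KTT07}
O.~Kl\'{\i}ma, P.~Tesson, and D.~Th\'erien.
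Dichotomies in the complexity of solving systems of equations over finite semigroups.
\emph{Theory Comput.\ Syst.}, 40(3):263--297, 2007.

\bibitem[LB62]{LB62}
C.~G. Lekkerkerker and J.~Ch. Boland.
Representation of a finite graph by a set of intervals on the real line.
\emph{Fund.\ Math.}, 51:45--64, 1962.

\bibitem[Len83]{Len83}
H.~W. Lenstra, Jr.
Integer programming with a fixed number of variables.
\emph{Math.\ Oper.\ Res.}, 8(4):538--548, 1983.

\bibitem[LM\v{Z}25]{LMZ25}
A.~Larrauri, A.~Mottet, and S.~\v{Z}ivn\'y.
Equations over finite monoids with infinite promises.
arXiv:2502.06762, 2025.

\bibitem[Sch86]{Sch86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem[Sch03]{Sch03}
A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\end{thebibliography}

\end{document}
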